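\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\begin{center}
{\Large \textbf{Marginal Likelihood Computation for Hidden Markov Models at Near-Linear Cost via Shared Two-Filter Bridges}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Persing and Jasra used generalized two-filter smoothing to obtain an unbiased, asymptotically normal estimate of the marginal likelihood of a hidden Markov model (HMM). With $T$ observations, it takes $\cO(NT)$ operations to reach a relative variance of order $T/N$. For time-homogeneous mixing models we construct a two-filter estimate that is also unbiased and asymptotically normal. It reaches the same order $T/N$, on average over data from the model, with $\cO(N)$ simulations and transition density evaluations \emph{in total}. No smoothness in the hidden state is assumed. The full operation count is $\cO(N+T\log N)$ for a finite observation alphabet, and $\cO(N+TN^q)$, for any $q>0$, when a bounded function of the state is observed in Gaussian noise. The cost of a fixed relative accuracy thus falls from order $T^2$ to nearly order $T$. We also prove that the rate $T/N$ is optimal.
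\end{abstract}

\section{Introduction}

Let $\{X_n\}_{n\ge0}$ be a Markov chain on $\mathbb{R}^{d_x}$, started at a known point $x_0$, with transition density $f(x'|x)$. The chain is not observed. Given the chain, the observations $\{Y_n\}_{n\ge1}$ are independent, and $Y_n$ has density $g(y|X_n)$ on a set $\mathsf{Y}\subseteq\mathbb{R}^{d_y}$. Densities refer to $\sigma$-finite measures $dx$ and $dy$. Neither $f$ nor $g$ depends on time, and any static parameter is fixed and left out of the notation. The quantity to be estimated is the marginal likelihood $p(y_{1:T})$, the density of the first $T$ observations.

The usual tool is sequential Monte Carlo (SMC). With $N$ particles it gives an unbiased and asymptotically normal estimate \cite{delmoral}. For stable models the relative variance is $\cO(T/N)$ when $N$ is at least of order $T$ \cite{cerou,whiteley}, and there is a lognormal limit when $N$ is proportional to $T$ \cite{berard}. Persing and Jasra \cite{persing} proposed another estimate, which joins a forward and a backward SMC algorithm through the generalized two-filter decomposition \cite{briers,fearnhead}. Their main theorem asserts unbiasedness and a central limit theorem (CLT). Later work gives deviation inequalities and CLTs for two-filter smoothers \cite{nguyen}, and unbiasedness and CLTs for SMC on general trees \cite{kuntz}.

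All of these algorithms simulate $N$ new states for each observation, so a fixed relative accuracy costs order $T^2$ operations. Sequential quasi-Monte Carlo \cite{gerber} can do better, but it relies on continuity in the state and its gains depend on the dimension. The correlated pseudo-marginal method \cite{deligiannidis} lowers the cost of likelihood ratios, not of the likelihood itself. We know of no earlier sub-quadratic bound for HMMs whose densities are merely measurable in the state. In this note we:
\begin{enumerate}
\item Construct a two-filter estimate in which $\cO(N)$ simulations are shared by all times.
\item Prove that it is unbiased and satisfies a CLT for every data record, and that its squared relative error is of order $T/N$, non-asymptotically, on data from the model.
\item Bound its total cost, and show that no algorithm with $N$ calls to the model has a better rate.
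\end{enumerate}
Compared with \cite{persing}, this saves a factor $T$. The saving needs time-homogeneity and typical data, and the new estimate can be negative.

Several ingredients are borrowed. Sharing draws between observations has been studied for independent data \cite{lee,sung}, and fixed random grids appear in \cite{rust}. The renewal equation below is a signed analogue of splitting \cite{nummelin}. That products of quadrature errors are small, even when single errors are not, is the principle of \cite{anselone}. Applying Monte Carlo to the remainder of a finite-rank approximation is classical \cite{heinrich}, as is spending fewer samples on smaller corrections \cite{giles}. Bias is removed by a randomly truncated series, as in \cite{lyne,rhee}. The contribution here is to combine these into an estimate for HMMs, and to show that its errors at different times add in mean square although they come from the same simulations.

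Section \ref{sec:method} describes the estimate and states the results. Section \ref{sec:examples} gives examples and Section \ref{sec:discussion} discusses limitations. The assumptions and proofs are in the appendix.

\section{Two-Filter Smoothing with Shared Bridges}\label{sec:method}

\subsection{Generalized Two-Filter Smoothing}

For a bounded measurable $\varphi$, put $F\varphi(x)=\int f(x'|x)\varphi(x')dx'$ and $G_y\varphi(x)=g(y|x)\varphi(x)$. Measures are written to the left of operators. The un-normalized forward filter and the backward information filter are
$$
\mu_n=\delta_{x_0}FG_{y_1}\cdots FG_{y_n},\qquad h_n=G_{y_n}FG_{y_{n+1}}\cdots FG_{y_T}1,
$$
with $\mu_0=\delta_{x_0}$ and $h_{T+1}=1$. For any meeting time $t$,
$$
p(y_{1:T})=\mu_{t-1}\,(FG_{y_t}F)\,h_{t+1}.
$$
In \cite{persing} the two outer factors are approximated by SMC, the backward one with the help of auxiliary densities. The bridge $FG_{y_t}F$ is estimated by importance sampling.

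The bridge depends on $t$ only through $y_t$. If the particles at its ends never moved, one set of simulations would serve every $t$. We now arrange this without any approximation.

\subsection{A Decomposition with Fixed Particles}

Let $\xi$ be a positive auxiliary density that can be sampled, and set $k(x,x')=f(x'|x)/\xi(x')$. For $\mathbf{u}=(u^1,\dots,u^m)$ define the signed kernel
$$
F_{\mathbf{u}}\varphi(x)=\varphi(x_0)+\frac1m\sum_{i=1}^m k(x,u^i)\{\varphi(u^i)-\varphi(x_0)\}.
$$
It satisfies $F_{\mathbf{u}}1=1$. If the entries of $\bU$ are independent draws from $\xi$, then $\E[F_{\bU}\varphi]=F\varphi$.

Fix points $\bz=(z^1,\dots,z^m)$, called \emph{anchors}. Their number will not grow with $N$ or $T$. Write
$$
P=F_{\bz},\qquad R=F-P,\qquad S=\{x_0,z^1,\dots,z^m\}.
$$
The function $P\varphi$ depends only on the values of $\varphi$ on $S$. Hence, when evaluated at points of $S$,
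$$
B(y_{1:l})=RG_{y_1}\cdots RG_{y_l}P
$$
is an $S\times S$ matrix. For the empty window, $B(\emptyset)=P$. Define row vectors on $S$ by
\begin{equation}\label{eq:exact}
\alpha_0=\delta_{x_0},\qquad \nu_n=\sum_{s=0}^n\alpha_sB(y_{s+1:n}),\qquad \alpha_{n+1}=\nu_nG_{y_{n+1}}.
\end{equation}
Since $\mu_{n+1}=\mu_nRG_{y_{n+1}}+\mu_nPG_{y_{n+1}}$, induction gives $\mu_n=\sum_{s=0}^n\alpha_sRG_{y_{s+1}}\cdots RG_{y_n}$ and $\nu_n=\mu_nP$. Therefore
$$
p(y_{1:T})=\nu_T1
$$
for any choice of anchors. It remains to estimate the matrices $B$. For most choices of anchors they decay geometrically in $l$, and the decay can be made as fast as we like by increasing $m$.

\subsection{An Estimate of the Marginal Likelihood}

Choose a representation
\begin{equation}\label{eq:rep}
g(y|x)=\sum_{a\ge0}\lambda_ag_a(y|x),\qquad \text{with }\int g_a(y|x)dy\text{ independent of }x,
\end{equation}
where $\lambda$ is a probability vector and the $g_a$ may be signed. The trivial choice $\lambda_0=1$, $g_0=g$ is always allowed. Other choices are used to save arithmetic. Let $G^a_y$ denote multiplication by $g_a(y|\cdot)$.

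Fix $\tau\in(0,1/2]$ and put $w_l=(1-\tau)\tau^{l-1}$ for $l\ge1$. To generate a \emph{random bridge}, draw a length $\ell\sim w$ and then, independently, labels $a_1,\dots,a_\ell\sim\lambda$ and vectors $\bU_1,\dots,\bU_\ell\sim\xi^{\otimes m}$. Set
$$
b(y_{1:l})=\frac{\mathbb{I}\{\ell=l\}}{w_l}\,(F_{\bU_1}-P)G^{a_1}_{y_1}\cdots(F_{\bU_l}-P)G^{a_l}_{y_l}P,\qquad l\ge1.
$$
The simulation does not use the data, and one draw gives a matrix for every window. It has two properties:
\begin{equation}\label{eq:bridge}
\E[b(y_{1:l})]=B(y_{1:l}),\qquad \int b(y_{1:l})1\,dy_l=0=\int B(y_{1:l})1\,dy_l.
\end{equation}
The first follows from independence. The second holds for every realization, by \eqref{eq:rep} and because $F_{\bU_l}-P$ and $R$ annihilate constants.

The algorithm is as follows.
\begin{itemize}
\item Step 1: Draw $J\ge1$ with $\PP(J\ge j)=2^{1-j}$. Independently for $j=0,\dots,J$, let $B^{(j)}$ be the average of $N$ independent random bridges, and set $B^{(j)}(\emptyset)=P$. We call $B^{(0)}$ the \emph{pilot}.
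\item Step 2: Run \eqref{eq:exact} with $B^{(0)}$ in place of $B$, giving $\alpha^{(0)}_n$ and $\nu^{(0)}_n$.
\item Step 3: For $j=1,\dots,J$, start from $\alpha^{(j)}_0=0$ and compute
\begin{equation}\label{eq:levels}
\nu^{(j)}_n=\sum_{s=0}^n\Big\{\alpha^{(j)}_sB^{(0)}(y_{s+1:n})+\alpha^{(j-1)}_s(B^{(j)}-B^{(0)})(y_{s+1:n})\Big\},\qquad
\alpha^{(j)}_{n+1}=\nu^{(j)}_nG_{y_{n+1}}.
\end{equation}
\end{itemize}
The estimate is
\begin{equation}\label{eq:estimate}
p^N(y_{1:T})=\nu^{(0)}_T1+\sum_{j=1}^J2^{j-1}\nu^{(j)}_T1.
\end{equation}
The term $j=1$ joins the forward and backward filters of the pilot by the bridge correction $B^{(1)}-B^{(0)}$, and sums over all meeting windows. No meeting time has to be chosen. The later terms remove the remaining bias.

\subsection{Unbiasedness, Central Limit Theorem and Cost}

Two assumptions are stated in the appendix. Assumption (A1) bounds $k$ above and below and gives the $g_a$ a square-integrable envelope, in terms of one constant $c$. With the trivial representation, it follows from the bounds on $f$, $g$ and $\xi$ assumed in \cite{persing}. Assumption (A2) asks that each $g_a$ be a function of $x$ times a function of $y$, with weights $\lambda_a$ that are summable to a power $q<1$. The anchors are held fixed in all expectations in the theorem.

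\begin{theorem}\label{theo:main}
Assume (A1).
\begin{enumerate}
\item[(i)] For every $\bz$, $N$ and $y_{1:T}$,
$$
\E[p^N(y_{1:T})\,|\,B^{(0)}]=p(y_{1:T}).
$$
For fixed $y_{1:T}$, as $N\to\infty$, we have $\sqrt N\,(p^N(y_{1:T})-p(y_{1:T}))\Rightarrow\mathcal{N}(0,\sigma_T^2(y_{1:T}))$, where
$$
\sigma^2_T(y_{1:T})=\mathrm{Var}\Big(\sum_{0\le s<r\le T}\alpha_s\,b(y_{s+1:r})\,h_{r+1}\Big).
$$
\item[(ii)] There are constants $C_0=C_0(c,\tau)$ and $C=C(c,\tau,m)$, and a set $\mathcal{Z}$ with $\xi^{\otimes m}(\mathcal{Z})\ge1-C_0/m$, such that the following holds for all $\bz\in\mathcal{Z}$, $N\ge1$ and $T\ge1$. Let $Y_{1:T}$ be drawn from the model, independently of the algorithm. Then
\begin{equation}\label{eq:avar}
\E\bigg[\frac{\sigma_T^2(Y_{1:T})}{p(Y_{1:T})^2}\bigg]\le CT,
\end{equation}
and there is an event $\mathcal{G}$, determined by the pilot, such that
\begin{equation}\label{eq:mse}
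\PP(\mathcal{G}^c)+\E\bigg[\Big(\frac{p^N(Y_{1:T})}{p(Y_{1:T})}-1\Big)^2\mathbb{I}_{\mathcal{G}}\bigg]\le\frac{CT}{N}.
\end{equation}
\item[(iii)] Assume also (A2), and let $K<\infty$. For each fixed record satisfying the envelope condition \eqref{eq:K} with constant $K$, the bounds \eqref{eq:avar} and \eqref{eq:mse} hold with $T^2$ in place of $T$ on the right. Here $C_0$, $C$ and $\mathcal{Z}$ depend also on $K$, and $\mathcal{G}$ depends also on the record.
\end{enumerate}
\end{theorem}

To measure cost, we count each arithmetic operation, random draw and density evaluation as one unit.

\begin{prop}\label{prop:cost}
Let $N\ge2$. The estimate \eqref{eq:estimate} uses an expected $\cO(N)$ random draws and evaluations of $f$ and $\xi$, whatever the value of $T$. If $\tau$ is small enough, its expected total cost is
\begin{enumerate}
\item[(a)] $\cO(N+T\log N)$ when $\mathsf{Y}$ is finite and \eqref{eq:rep} has finitely many terms;
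\item[(b)] $\cO(N+TN^q)$ under (A2).
\end{enumerate}
Neither the choice of $\tau$ nor the implied constants depend on $N$, $T$ or the data.
\end{prop}

Both rates in Theorem \ref{theo:main} are optimal. Let $\mathcal{M}$ be the class of models on $[0,1)$ with $f=\xi=1$, $\mathsf{Y}=\{0,1\}$ and $g(1|\cdot)$ a step function with values in $\{1/4,3/4\}$. These models satisfy (A1) and (A2) with common constants; see Section \ref{sec:discrete}. A \emph{call} is an evaluation of, or a draw from, $f(\cdot|x)$, $g(\cdot|x)$ or $\xi$, at adaptively chosen arguments.

\begin{prop}\label{prop:lower}
There is a universal $c_0>0$ with the following property. Let $N\ge T$, and let $\widehat p$ be any estimate, biased or not, that accesses the model through at most $N$ calls in expectation. Then for some model in $\mathcal{M}$, with $Y_{1:T}$ drawn from it,
$$
\PP\Big(\big|\widehat p(Y_{1:T})/p(Y_{1:T})-1\big|\ge c_0\sqrt{T/N}\Big)\ge\frac1{25}.
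$$
If $N\ge T^2$, the same holds for the fixed record $(1,\dots,1)$ with threshold $c_0T/\sqrt N$.
\end{prop}

\begin{rem}
Draw the anchors from $\xi$. By \eqref{eq:mse}, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:prob}
\PP\big(|p^N(Y_{1:T})/p(Y_{1:T})-1|\ge\varepsilon\big)\le\frac{C_0}{m}+\frac{CT}{N\varepsilon^2}.
\end{equation}
So a fixed accuracy and confidence need a constant $m$ and $N=\cO(T)$. The total cost is then $\cO(T\log T)$ in case (a) and $\cO(T^{1+q})$ in case (b). The dimension $d_x$ enters \eqref{eq:prob} only through $c$.
\end{rem}

\begin{rem}
Averaging over data from the model is natural in Bayesian inference. Let $Y_{1:T}$ have the prior predictive law, and let a parameter $\theta$ be drawn from the posterior. Given $\theta$, the data then follow the model with parameter $\theta$. Hence, if (A1) holds uniformly in $\theta$, the bound \eqref{eq:prob} applies at a posterior draw.
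\end{rem}

\begin{rem}
The estimate in \cite{persing} is non-negative, whereas \eqref{eq:estimate} need not be. In the setting of part (ii), it is negative with probability at most $CT/N$. Its use in particle Markov chain Monte Carlo \cite{andrieu} would require a sign correction such as that of \cite{lyne}.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Discrete Observations}\label{sec:discrete}

Let $\mathsf{Y}=\{1,\dots,d\}$, where each symbol has positive probability. Then
$$
g(y|x)=\frac1d+\sum_{a=1}^dg(a|x)\Big(\mathbb{I}\{y=a\}-\frac1d\Big).
$$
Giving the $d+1$ terms equal weights yields a representation \eqref{eq:rep} with $|g_a|\le d+1$. So (A1) and (A2) hold whenever $k$ is bounded above and below, and one $K$ serves for all records. For $N\ge T\log T$ the total cost is $\cO(N)$. The squared relative error is of order $T/N$ on typical records and at most of order $T^2/N$ on any record. The latter is the order that SMC attains for the same total cost.

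\subsection{A Non-Linear Model with Gaussian Observation Noise}

Let $X_n=A(X_{n-1})+V_n$ in $\mathbb{R}^{d_x}$ and $Y_n=H(X_n)+W_n$ in $\mathbb{R}$. The noises are independent, $V_n$ has density $\xi(v)\propto e^{-|v|}$, and $W_n$ has the standard normal density $\phi$. The functions $A$ and $H$ are measurable with $|A|,|H|\le r$, and are otherwise arbitrary. Then $e^{-r}\le k\le e^r$ in every dimension.

The generating function $e^{sy-s^2/2}=\sum_as^a\mathrm{He}_a(y)/a!$ of the Hermite polynomials gives \eqref{eq:rep} with
$$
\lambda_a=2^{-a-1},\qquad g_a(y|x)=2^{a+1}H(x)^a\,\phi(y)\mathrm{He}_a(y)/a!.
$$
Its coefficients are dominated by those of $e^{s|y|+s^2/2}$, so $|g_a(y|x)|\le2\phi(y)e^{2r|y|+2r^2}$. Also $g(y|x)\ge\phi(y)e^{-r|y|-r^2/2}$. Thus (A1) holds with $c$ depending only on $r$, and (A2) holds for every $q\in(0,1)$. A fixed relative accuracy costs $\cO(T^{1+q})$ for any $q>0$.

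\subsection{Comparison with the SMC Two-Filter Estimate}

Take a model in $\mathcal{M}$ for which $g(1|\cdot)$ has mean $1/2$. Use uniform proposals in the algorithm of \cite{persing}, and pair the particles according to their normalized weights. That estimate is then a product of $T$ independent sample means, and its relative asymptotic variance is $T/4$ for every record. For a total budget of $n$ operations its squared relative error is therefore of order $T^2/n$, against $T/n$ for \eqref{eq:estimate} on data from the model.

In this example the variance formula in Theorem 2.1 of the arXiv version of \cite{persing} gives $(T-1)/4$, because it has no term for the pairing step. The hypothesis used there bounds all $N$ pairing probabilities below by a constant, which is impossible for large $N$. A pairing term does appear in \cite[Theorem 5]{nguyen}. Our proofs use neither result.

\section{Discussion}\label{sec:discussion}

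For time-homogeneous mixing HMMs, unbiasedness and a CLT can be kept while the simulation effort is reduced by a factor $T$. The anchors make it possible to reuse each simulation at all times. Reuse would normally make the errors add linearly in $T$, as they can in Theorem \ref{theo:main}(iii). However, the second identity in \eqref{eq:bridge} makes the error a martingale in the data, so that on typical data it grows like $\sqrt T$.

The results concern orders of growth. The value of $m$ required by the proof is large, and we have not tested the method numerically. For a general observation density the saving applies to simulations and to evaluations of $f$, while evaluating $g$ may still cost $\cO(NT)$. We do not know whether a non-negative unbiased estimate can attain the same cost, or whether (A1) can be replaced by drift conditions such as those of \cite{whiteley}.

\appendix

\section{Proof of Theorem \ref{theo:main}}

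Write $p_n=p(y_{1:n})$, $p_0=1$, $\pi_n=\mu_n/p_n$ and $\bar g(y)=\int g(y|x)\xi(x)dx$. For a signed measure or a row vector, $|\cdot|$ is the total mass of its absolute value. For a matrix it is the largest absolute row sum, so that $|vM|\le|v||M|$. The assumptions are:
\begin{itemize}
\item[\textbf{(A1)}] We have $\bar g>0$ on $\mathsf{Y}$. There are $c\ge2$ and a finite function $\Gamma$ such that, for all $x,x',y,a$,
$$
c^{-1}\le k(x,x')\le c,\qquad |g_a(y|x)|\le\Gamma(y),\qquad \int\frac{\Gamma(y)^2}{\bar g(y)}dy\le c.
$$
\item[\textbf{(A2)}] We have $g_a(y|x)=\gamma_a(x)\kappa_a(y)$, and each factor can be evaluated at cost $\cO(1+a)$. For some $q\in(0,1)$, $\Lambda=\sum_a(1+a)\lambda_a^q<\infty$.
\end{itemize}
The condition on the record in Theorem \ref{theo:main}(iii) is
\begin{equation}\label{eq:K}
\Gamma(y_n)\le K\bar g(y_n),\qquad 1\le n\le T.
\end{equation}
Under (A1), for every signed measure $\chi$,
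\begin{equation}\label{eq:basic}
g(y|x)\le\Gamma(y),\qquad |\chi P|\le(1+2c)|\chi|,\qquad p_{n+1}\ge p_n\,\bar g(y_{n+1})/c.
\end{equation}

We will use a forced version of \eqref{eq:exact}. Given row vectors $\zeta_n$ on $S$ with $\zeta_0=0$, let
\begin{equation}\label{eq:forced}
\alpha'_0=0,\qquad \nu'_n=\sum_{s=0}^n\alpha'_sB(y_{s+1:n})+\zeta_n,\qquad \alpha'_{n+1}=\nu'_nG_{y_{n+1}}.
\end{equation}
Put $\mu'_n=\sum_{s=0}^n\alpha'_sRG_{y_{s+1}}\cdots RG_{y_n}$. Then $\mu'_0=0$ and, since $F=P+R$,
\begin{equation}\label{eq:solution}
\nu'_n=\mu'_nP+\zeta_n,\qquad \mu'_{n+1}=(\mu'_nF+\zeta_n)G_{y_{n+1}}.
\end{equation}
In particular $\nu'_T1=\sum_{r=1}^T\zeta_rh_{r+1}$.

We regard $B^{(j)}$ and $\nu^{(j)}$ as defined for all $j\ge0$, independently of $J$. Let $\E_0$ denote expectation over the simulated variables given the pilot. For a random vector $v$ indexed by time $n$ and depending on $y_{1:n}$, and for a random family $D$ of matrices indexed by non-empty windows, set
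$$
\|v\|^2=\int\frac{\E_0|v|^2}{p_n}\,dy_{1:n},\qquad
[D]=\sum_{l\ge1}\bigg(c^l\int\frac{\E_0|D(y_{1:l})|^2}{\bar g(y_1)\cdots\bar g(y_l)}\,dy_{1:l}\bigg)^{1/2}.
$$
Thus $\|v\|$ is the $\mathbb{L}_2$ norm of $|v|/p_n$ when the data follow the model. Suppose that $D$ is independent of the vectors $v_s$ given the pilot. By \eqref{eq:basic} and Minkowski's inequality,
\begin{equation}\label{eq:product}
\|vG_{y_{n+1}}\|\le c\|v\|,\qquad \Big\|\sum_{s<n}v_sD(y_{s+1:n})\Big\|\le[D]\max_{s<n}\|v_s\|.
\end{equation}
Since $\nu_n=\mu_nP$, the exact vectors satisfy $\|\alpha_s\|\le c(1+2c)$ for all $s$.

\begin{proof}[Proof of Theorem \ref{theo:main}]
\emph{Part (i).} Fix the record. The finitely many matrices $b(y_{s+1:r})$, $0\le s<r\le T$, are bounded. Since $B^{(j)}-B^{(0)}$ vanishes on the empty window, induction gives $\nu^{(j)}_n=0$ for $j>n$. Hence
$$
\E_0[p^N(y_{1:T})]=\sum_{j=0}^T\E_0[\nu^{(j)}_T]1.
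$$
Given the pilot, $\alpha^{(j-1)}_s$ is independent of $B^{(j)}$. Apply $\E_0$ to \eqref{eq:levels}, sum over $j\ge1$, and add the recursion of Step 2. The matrices $B^{(0)}$ cancel, and $\sum_j\E_0[\alpha_n^{(j)}]$ and $\sum_j\E_0[\nu_n^{(j)}]$ solve \eqref{eq:exact}. This proves unbiasedness.

The recursion \eqref{eq:exact} expresses $p(y_{1:T})$ as a polynomial $\mathcal{P}(B)$ in the matrices $B(y_{s+1:r})$, $s<r$. We have $\nu_T^{(0)}1=\mathcal{P}(B^{(0)})$. Differentiating the recursion shows that $\nu_T^{(1)}1=\mathcal{P}'(B^{(0)})(B^{(1)}-B^{(0)})$. Each $B^{(j)}-B$ is $\cO_{\PP}(N^{-1/2})$, and $\nu_T^{(j)}$ is linear in each of $B^{(i)}-B^{(0)}$, $1\le i\le j$. So the terms with $j\ge2$ are $\cO_{\PP}(N^{-1})$, and Taylor's formula gives
$$
p^N(y_{1:T})-p(y_{1:T})=\mathcal{P}'(B)(B^{(1)}-B)+\cO_{\PP}(N^{-1}).
$$
The derivative of \eqref{eq:exact} in a direction $D$ solves \eqref{eq:forced} with $\zeta_r=\sum_{s<r}\alpha_sD(y_{s+1:r})$. Therefore
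$$
\mathcal{P}'(B)(D)=\sum_{0\le s<r\le T}\alpha_sD(y_{s+1:r})h_{r+1}.
$$
The CLT for independent, identically distributed variables completes part (i).

\emph{Part (ii): choice of anchors.} Let $\vartheta$ and $C_1$ be as in Lemma \ref{lem:bridge} below, and set
$$
\bar\vartheta=\iint\vartheta(y,y')\frac{\Gamma(y)^2\Gamma(y')^2}{\bar g(y)\bar g(y')}\,dy\,dy',\qquad
C_2=\frac{C_1c^2}{\tau},\qquad \mathcal{Z}=\{\bz:\bar\vartheta\le(4C_2)^{-3}\}.
$$
The mean of $\bar\vartheta$ under $\xi^{\otimes m}$ is at most $c^2C_1/m$. Markov's inequality gives $\xi^{\otimes m}(\mathcal{Z})\ge1-C_0/m$. For $\bz\in\mathcal{Z}$, the lemma yields
$$
c^l\int\frac{\E|b(y_{1:l})|^2}{\bar g(y_1)\cdots\bar g(y_l)}\,dy_{1:l}\le C_2^l\,\bar\vartheta^{\lfloor l/3\rfloor}\le16\,C_2^2\,4^{-l}.
$$
Comparing $|\cdot|$ with the Frobenius norm gives
\begin{equation}\label{eq:frob}
\E|(B^{(j)}-B)(y_{1:l})|^2\le(m+1)^2\,\E|b(y_{1:l})|^2/N.
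\end{equation}
Put $\Delta=[B^{(0)}-B]$, which is a function of the pilot. Summing over $l$, and using Minkowski's inequality for $\Delta$, we obtain
\begin{equation}\label{eq:tables}
[B^{(j)}-B]\le C/\sqrt N\quad(j\ge1),\qquad \E[\Delta^2]\le C/N.
\end{equation}

\emph{Part (ii): the asymptotic variance.} Take $\zeta_r=\sum_{s<r}\alpha_s(b-B)(y_{s+1:r})$, with $b$ independent of the pilot. By \eqref{eq:bridge}, $\int\zeta_r1\,dy_r=0$. By \eqref{eq:product}, and \eqref{eq:tables} with $N=1$, we have $\|\zeta_r\|\le C$. The left side of \eqref{eq:avar} is at most $\|\nu'_T\|^2$, and Lemma \ref{lem:energy} below bounds this by $CT$.

\emph{Part (ii): the finite-sample bound.} The difference $\nu^{(0)}-\nu$ solves \eqref{eq:forced} with
$$
\zeta_n=\sum_{s<n}\alpha^{(0)}_s(B^{(0)}-B)(y_{s+1:n}).
$$
For $j\ge1$, $\nu^{(j)}$ solves \eqref{eq:forced} with
$$
\zeta_n=\sum_{s<n}\Big\{\alpha^{(j)}_s(B^{(0)}-B)(y_{s+1:n})+\alpha^{(j-1)}_s(B^{(j)}-B^{(0)})(y_{s+1:n})\Big\}.
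$$
In both cases $\int\zeta_n1\,dy_n=0$, by \eqref{eq:bridge}. Define
$$
u_0=\max_{n\le T}\|\nu^{(0)}_n-\nu_n\|,\qquad u_j=\max_{n\le T}\|\nu^{(j)}_n\|\quad(j\ge1).
$$
Let $\epsilon=C_3\sqrt T(\Delta+N^{-1/2})$. For a suitable $C_3=C_3(c,\tau,m)$, Lemma \ref{lem:energy}, \eqref{eq:product} and \eqref{eq:tables} give
\begin{equation}\label{eq:system}
u_0\le\epsilon(1+u_0),\qquad u_1\le\epsilon(u_1+1+u_0),\qquad u_j\le\epsilon(u_j+u_{j-1})\quad(j\ge2).
\end{equation}
When $\Delta<\infty$ the $u_j$ are finite, by induction on $j$ and $n$, because $\zeta_n$ involves only vectors from earlier times.

Set $\mathcal{G}=\{\epsilon\le1/8\}$. On $\mathcal{G}$, \eqref{eq:system} implies $u_0\le2\epsilon$ and $u_j\le2(2\epsilon)^j$ for $j\ge1$. Hence, on $\mathcal{G}$,
$$
\E\bigg[\Big(\frac{p^N(Y_{1:T})}{p(Y_{1:T})}-1\Big)^2\,\bigg|\,B^{(0)}\bigg]^{1/2}
\le u_0+\sum_{j\ge1}2^{j-1}u_j\le2\epsilon+\sum_{j\ge1}(4\epsilon)^j\le10\epsilon.
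$$
Also $\PP(\mathcal{G}^c)\le64\,\E[\epsilon^2]$, and $\E[\epsilon^2]\le CT/N$ by \eqref{eq:tables}. This proves \eqref{eq:mse}.

\emph{Part (iii).} Fix a record satisfying \eqref{eq:K}; constants may now depend on $K$. Replace the norms by
$$
\|v\|_*=(\E_0|v|^2)^{1/2}/p_n,\qquad [D]_*=\sum_{0\le s<r\le T}(\E_0|D(y_{s+1:r})|^2)^{1/2}\,p_s/p_r.
$$
The counterparts of \eqref{eq:product} are
$$
\|vG_{y_{n+1}}\|_*\le cK\|v\|_*,\qquad \sum_{r\le T}\Big\|\sum_{s<r}v_sD(y_{s+1:r})\Big\|_*\le[D]_*\max_{s<T}\|v_s\|_*.
$$
By \eqref{eq:solution} and the first bound in \eqref{eq:stab} below, $\|\nu'_n\|_*\le C\sum_{r\le n}\|\zeta_r\|_*$. This inequality takes the place of Lemma \ref{lem:energy}.

By \eqref{eq:K} and \eqref{eq:basic}, $p_s/p_r\le\prod_{n=s+1}^r\{cK/\Gamma(y_n)\}$. Take $\mathcal{Z}=\{\bz:\sup\vartheta\le(4C_2K^2)^{-3}\}$, which has probability at least $1-C_0/m$ by the last claim of Lemma \ref{lem:bridge}. There are at most $T$ windows of each length. So that lemma and \eqref{eq:frob} give $[B^{(j)}-B]_*\le CT/\sqrt N$ for $j\ge1$, and the same bound for the $\mathbb{L}_2$ norm of $[B^{(0)}-B]_*$. The case $N=1$ gives $\sigma_T^2/p_T^2\le CT^2$. Finally, \eqref{eq:system} holds in the new norms with $\epsilon=C_3([B^{(0)}-B]_*+T/\sqrt N)$. Since $\E[\epsilon^2]\le CT^2/N$, the proof ends as before.
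\end{proof}

\begin{lem}\label{lem:bridge}
Assume (A1). There are $C_1=C_1(c)\ge1$ and a function $\vartheta(y,y')\ge0$, depending on $\bz$, such that
$$
\E|b(y_{1:l})|^2\le(C_1/\tau)^l\prod_{n=1}^l\Gamma(y_n)^2\prod_{i=1}^{\lfloor l/3\rfloor}\vartheta(y_{3i-2},y_{3i-1}).
$$
For each $(y,y')$, the mean of $\vartheta(y,y')$ under $\bz\sim\xi^{\otimes m}$ is at most $C_1/m$. Under (A2), $\vartheta$ can be taken independent of $(y,y')$.
\end{lem}

\begin{proof}
Condition on $\ell=l$. Define
$$
\omega_n=\frac1m\sum_{j=1}^m(\delta_{U_n^j}-\delta_{z^j}),\qquad
\bar\omega_n=\frac1m\sum_{j=1}^m(\delta_{U_n^j}+\delta_{z^j}),
$$
$$
k_n(v,v')=g_{a_n}(y_n|v)k(v,v')-g_{a_n}(y_n|x_0)k(x_0,v').
$$
We have $(F_{\bU_n}-P)\varphi(x)=\int k(x,v)\{\varphi(v)-\varphi(x_0)\}\omega_n(dv)$. Iterating this identity gives
$$
w_l\,b(y_{1:l})\varphi(x)=\int k(x,v_1)\Big[\prod_{n=1}^{l-1}k_n(v_n,v_{n+1})\Big]\psi(v_l)\prod_{n=1}^l\omega_n(dv_n),
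$$
where $\psi=G^{a_l}_{y_l}P\varphi-G^{a_l}_{y_l}P\varphi(x_0)$. Here $|k_n|\le2c\Gamma(y_n)$, and $|\psi|\le5c\Gamma(y_l)$ when $|\varphi|\le1$.

Split the indices into consecutive triples, leaving at most two over. For the first triple set
$$
\Theta_1=\frac1{\Gamma(y_1)\Gamma(y_2)}\iint\Big|\int k_1(v_1,v_2)k_2(v_2,v_3)\,\omega_2(dv_2)\Big|\,\bar\omega_1(dv_1)\,\bar\omega_3(dv_3),
$$
and define $\Theta_i$ in the same way from the $i$th triple. Integrate the middle variable of each triple first, and bound all remaining factors by their suprema. Since $\bar\omega_n$ has mass 2, this gives
$$
w_l|b(y_{1:l})|\le C(c)^l\prod_{n=1}^l\Gamma(y_n)\prod_{i=1}^{\lfloor l/3\rfloor}\Theta_i.
$$
For fixed $\bz$ the $\Theta_i$ are independent. The event $\ell=l$ has probability $w_l\ge\tau^l$. The first claim follows with $\vartheta(y_1,y_2)=\E[\Theta_1^2\,|\,\bz]$.

Now let $\bz\sim\xi^{\otimes m}$. By the Cauchy--Schwarz inequality, $\Theta_1^2$ is at most 16 times the average, over the $(2m)^2$ choices of atoms $v_1$ and $v_3$, of
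$$
\Big(\frac1m\sum_{j=1}^m\{\Psi(U_2^j)-\Psi(z^j)\}\Big)^2,\qquad
\Psi(v)=\frac{k_1(v_1,v)k_2(v,v_3)}{\Gamma(y_1)\Gamma(y_2)}.
$$
Fix the indices of the two atoms, and condition on their values and on $a_1,a_2$. The $m$ summands are then independent and bounded by $8c^2$. All are centred, except for at most two, in which $z^j$ is one of the chosen atoms. The square therefore has mean at most $64c^4(m+4)/m^2$. This proves the second claim.

Under (A2), $|\kappa_a(y)|\sup|\gamma_a|\le\Gamma(y)$. So $\Theta_1\le\Theta_1^*$, where $\Theta_1^*$ is defined with $\gamma_a/\sup|\gamma_a|$ in place of $g_a(y|\cdot)/\Gamma(y)$, and $0/0=0$. The variable $\Theta_1^*$ does not depend on the data. Both arguments above apply with $\vartheta=\E[(\Theta_1^*)^2\,|\,\bz]$.
\end{proof}

\begin{lem}\label{lem:energy}
Assume (A1). Suppose that each $\zeta_r$ depends on the data only through $y_{1:r}$, and that $\int\zeta_r1\,dy_r=0$. Then the solution of \eqref{eq:forced} satisfies
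$$
\|\nu'_n\|^2\le C(c)\sum_{r=1}^n\|\zeta_r\|^2.
$$
\end{lem}

\begin{proof}
We first record a standard forgetting estimate. Put $\rho=1-c^{-2}$. For a signed measure $\chi$ and $n\ge s$, let $\chi_n=(p_s/p_n)\,\chi FG_{y_{s+1}}\cdots FG_{y_n}$. Then
\begin{equation}\label{eq:stab}
|\chi_n|\le c^2|\chi|,\qquad |\chi_n-\chi_n(1)\pi_n|\le2c^2\rho^{n-s}|\chi|,\qquad |\chi_{n+1}(1)-\chi_n(1)|\le2c^4\rho^{n-s}|\chi|.
\end{equation}
By linearity it suffices to take $\chi=\delta_x$. As a function of $x$, the mass $\chi_n(1)$ has mean one under $\pi_s$ and varies by at most a factor $c^2$. This gives the first bound.

Given $y_{s+1:n}$, the hidden chain is Markov. Each of its transition densities is proportional to $k(x,x')\beta(x')\xi(x')$ for some $\beta\ge0$, and so is at least $c^{-2}\beta(x')\xi(x')/\int\beta\xi$. Hence the laws of $X_n$ from two starting points at time $s$ differ by at most $2\rho^{n-s}$ in the norm $|\cdot|$. Since $\chi_n/\chi_n(1)$ is one of these laws and $\pi_n$ is a mixture of them, the second bound follows. For the third, apply $\chi_n-\chi_n(1)\pi_n$ to the function $(p_n/p_{n+1})FG_{y_{n+1}}1$, which has $\pi_n$-mean one and is bounded by $c^2$.

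We may assume that the $\|\zeta_r\|$ are finite. For $r<n$ put
$$
\chi_{r,n}=\zeta_rG_{y_{r+1}}FG_{y_{r+2}}\cdots FG_{y_n}/p_n,\qquad e_r=|\chi_{r,r+1}|.
$$
By \eqref{eq:product}, the $\mathbb{L}_2$ norm of $e_r$ is at most $c\|\zeta_r\|$. By \eqref{eq:solution}, $\mu'_n/p_n=\sum_{r<n}\chi_{r,n}$. Define
$$
L_n=\frac{\nu'_n1}{p_n}=\frac{\zeta_n1}{p_n}+\sum_{r<n}\chi_{r,n}(1),\qquad L_0=0.
$$
From \eqref{eq:solution}, the hypothesis on $\zeta_n$ and $\int g(y|x)dy=1$,
$$
\int\nu'_n1\,dy_n=\mu'_{n-1}F1+\zeta_{n-1}1=\nu'_{n-1}1.
$$
Thus, for each realization of the simulated variables, $L_n$ is a martingale when the data follow the model. The third bound in \eqref{eq:stab}, with $s=r+1$, gives
$$
|L_n-L_{n-1}|\le\frac{|\zeta_n|}{p_n}+\frac{|\zeta_{n-1}|}{p_{n-1}}+C\sum_{r<n}\rho^{n-r}e_r.
$$
The increments are orthogonal. So the second moment of $L_n$, over the data and under $\E_0$, is at most
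$$
C\sum_{i=1}^n\Big(\sum_{r\le i}\rho^{i-r}\|\zeta_r\|\Big)^2\le\frac{C}{(1-\rho)^2}\sum_{r=1}^n\|\zeta_r\|^2.
$$
Finally,
$$
\frac{\mu'_n}{p_n}=\Big(L_n-\frac{\zeta_n1}{p_n}\Big)\pi_n+\sum_{r<n}\{\chi_{r,n}-\chi_{r,n}(1)\pi_n\}.
$$
Combining this with \eqref{eq:basic}, \eqref{eq:solution} and the second bound in \eqref{eq:stab}, we obtain
$$
\frac{|\nu'_n|}{p_n}\le C\Big(|L_n|+\frac{|\zeta_n|}{p_n}+\sum_{r<n}\rho^{n-r}e_r\Big).
$$
Taking $\mathbb{L}_2$ norms completes the proof.
\end{proof}

\section{Proofs of the Cost Bounds}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
Each kernel $F_{\bU_n}-P$ is supported on at most $2m+1$ points. A bridge therefore needs $\cO(\ell m)$ draws and $\cO(\ell m^2)$ values of $k$, none of which depend on the data. Since $\E[\ell]\le2$ and $\E[J]=2$, the first claim follows. As $J$ is independent of the bridges, it remains to bound the expected cost of one level $j$.

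(a) Take $\tau\le1/(2|\mathsf{Y}|)$. Evaluate each bridge on all $|\mathsf{Y}|^\ell$ windows of its own length, and add the results to a table. The expected cost is $\cO(N\sum_lw_l\,l\,|\mathsf{Y}|^l)=\cO(N)$. Store the table as a tree indexed by reversed windows. Each time step then costs $\cO(1)$ per window length, up to the greatest length sampled. That length has mean at most $\sum_l\min(1,N\tau^{l-1})=\cO(\log N)$.

(b) Take $\tau$ with $\tau^q\Lambda\le1/2$. Under (A2), a bridge of length $l$ equals $M\prod_{n=1}^l\kappa_{a_n}(y_n)$, where the matrix $M$ does not depend on the data. Add together the matrices of the bridges with the same word $\mathbf{a}=(a_1,\dots,a_l)$, again using a tree. Forming and storing one matrix, or using one word at one time step, costs $\cO(t_{\mathbf{a}})$, where $t_{\mathbf{a}}=l\prod_n(1+a_n)$. The word has probability $w_{\mathbf{a}}=w_l\prod_n\lambda_{a_n}$, and
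$$
\sum_{\mathbf{a}}w_{\mathbf{a}}t_{\mathbf{a}}\le\sum_{\mathbf{a}}w_{\mathbf{a}}^qt_{\mathbf{a}}\le\sum_{l\ge1}l\,\tau^{q(l-1)}\Lambda^l<\infty.
$$
So the table costs $\cO(N)$ to build. A word occurs in it with probability at most $\min(1,Nw_{\mathbf{a}})\le(Nw_{\mathbf{a}})^q$. Each time step therefore has expected cost $\cO(N^q)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Stop the algorithm, with output zero, if it attempts more than $50N$ calls. This changes the output with probability at most $1/50$. Put $\delta=1/(400\sqrt N)$ and divide $[0,1)$ into $M$ equal cells.

For $s\in\{-1,0,1\}$ define a law $\PP_s$ as follows. Independently on each cell, $g(1|\cdot)$ equals $3/4$ with probability $1/2+s\delta$, and $1/4$ otherwise. Independently of the cells, the $Y_n$ are independent Bernoulli variables with mean $(1+s\delta)/2$. Write $p^{[s]}$ for the probability function of these data.

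A call reveals the value of at most one new cell. So the output is a function of the data, the algorithm's own randomness and at most $50N$ independent cell values. For these variables, the relative entropy of $\PP_{\pm1}$ with respect to $\PP_0$ is at most $200N\delta^2+T\delta^2\le201/400^2$. By Pinsker's inequality, the probability of any event that they determine differs by at most $1/32$ between $\PP_{\pm1}$ and $\PP_0$.

Let $V=\sum_{n\le T}(2Y_n-1)$ and $\eta=\delta\sqrt T/4$. The Paley--Zygmund inequality gives $\PP_0(|V|\ge\sqrt T/2)\ge3/16$. On this event
$$
\big|\log(p^{[1]}/p^{[-1]})(Y_{1:T})\big|=|V|\log\frac{1+\delta}{1-\delta}\ge4\eta>\log\frac{1+\eta}{1-\eta},
$$
so no number is within relative error $\eta$ of both $p^{[1]}(Y_{1:T})$ and $p^{[-1]}(Y_{1:T})$. Hence, for some $s=\pm1$, the event $|\widehat p/p^{[s]}-1|\ge\eta$ has probability at least $3/32$ under $\PP_0$, and at least $1/16$ under $\PP_s$.

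Let $M\to\infty$ along a sequence on which this $s$ is constant. Then $\int g(1|x)dx\to(1+s\delta)/2$ in probability. So $p/p^{[s]}\to1$ in probability, uniformly over the finitely many records. Drawing the data from the random model instead of $p^{[s]}$ therefore changes probabilities by $o(1)$. Averaged over the random model, the original algorithm has relative error at least $\eta/2$ with probability at least $1/16-1/50-o(1)$, which exceeds $1/25$ for large $M$. Some model in $\mathcal{M}$ does at least as badly as this average.

For the record $(1,\dots,1)$ we have $V=T$. The same argument applies with $\eta=\delta T/4$, which is small when $N\ge T^2$.
\end{proof}

\end{document}
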